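# Two-Sided Security Games with Irreversible Hidden State Are TOWER-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In security games built from attack graphs, the hidden part of the state is often irreversible: a capability that the defender cannot observe is never revoked. Khakpour and Parker proposed to analyze such games, against a fully informed attacker, by transforming them into perfect-information games. We show that irreversibility does not allow any such transformation to run in elementary time once both players are partially informed. For every fixed $0<\delta<1/2$, it is TOWER-hard to tell whether the attacker's reachability value is at least $1-\delta$ or at most $\delta$. This holds for turn-based games with deterministic transitions in which every hidden variable changes at most once and affects no observation before the last move. The proof lets the players compose probabilistically checkable proofs, exchanging the roles of prover and verifier at each level. We also give two smaller results. A fully informed attacker with $k$ irreversible hidden capabilities may need a number of steps that is a tower of $k$ exponentials. Expected total costs in two-sided irreversible games cannot be approximated at all. Our games allow arbitrary guards, and we leave open whether their two-sided reachability values are computable.

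## 1 Introduction

An intruder's progress through a network is partly invisible to the administrator, and the administrator's countermeasures are partly invisible to the intruder. Attack graphs describe this progress under a monotonicity assumption: the attacker does not give up a capability it has gained [2]. Security games add a defender who reacts, and logics such as rPATL [3] ask with what probability, within what time and at what cost an attack succeeds.

Under partial observation, the probability of reaching a goal cannot be approximated in general [4, 5]. The proofs rewrite the hidden state again and again. When hidden information cannot be renewed, algorithms exist. Values of Markov decision processes with a fixed hidden environment can be approximated in exponential space [6, 7], and reachability values of posterior-deterministic POMDPs are approximable [8]. *These results concern a single decision maker, whereas a defender faces an opponent who acts throughout the play.*

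Khakpour and Parker [1] study two-player security games in which every attacker capability that the defender can react to or revoke is observable. The unobservable capabilities are therefore only ever gained. They transform such a game into a perfect-information game and pass it to a model checker. They assume that the attacker sees everything, and they exclude step-bounded properties. *It is natural to hope that irreversibility alone makes such a transformation possible, so that both restrictions can be lifted.*

We show that neither restriction can be lifted at elementary cost for the class of games with irreversible hidden state. Our main result concerns the first restriction. We make the players dispute the outcome of a computation of tower length, with the hidden variables acting as a referee.

The difficulty is that such a referee can take only a bounded number of samples from the play. A randomizing player can hide one false step among tower-many true ones, and is then almost never caught. We overcome this with three devices.

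- A long message is sent as the answers to a list of exponentially shorter questions. Each question is itself a message, sent in the opposite direction.
- A false claim about two long messages is refuted by a claim about two short ones, using a proof of proximity. The stakes grow as the messages shrink.
- A player who keeps asking questions must display a counter. An endless list of questions can then be refuted in the same way.

Our contributions are the following.

1. Approximating the reachability value of two-sided irreversible games within any constant below $1/2$ is TOWER-hard. This holds even with deterministic transitions and hidden variables that affect only the final outcome (Theorem 1).
2. There are one-sided games with $k$ irreversible hidden variables and value 1 in which an attack needs a tower of $k$ exponentials of steps to succeed with a fixed positive probability (Theorem 2).
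3. Approximating the expected total cost of a play in two-sided irreversible games is undecidable (Theorem 3).

Section 2 fixes the model, and Section 3 formalizes claims and their tests. Sections 4 and 5 construct the two-sided and one-sided games. Section 6 states the theorems, which are proved in the appendix. Sections 7 to 9 discuss limitations and related work, and conclude.

## 2 Preliminaries

### 2.1 Security Games

**Definition 1 (Irreversible Security Game).** A game consists of:

- a finite set $V$ of *public states*, each controlled by the attacker $A$ or the defender $D$, with an initial state $v_0$ and absorbing states $\mathsf{goal}$ and $\mathsf{fail}$;
- a finite set $H$ of *hidden variables*;
- a finite non-empty set $\Sigma(v)$ of actions for each $v\in V$;
- a rational probability distribution $\Delta(v,h,a)$ on $V\times2^H$ for each $v\in V$, $h\subseteq H$ and $a\in\Sigma(v)$.

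Play starts in $(v_0,\emptyset)$. The game is *irreversible* if $h\subseteq h'$ whenever $\Delta(v,h,a)(v',h')>0$. It is *deterministic* if each distribution is concentrated on one point. It is *stealthy* if, after identifying $\mathsf{goal}$ with $\mathsf{fail}$, the distribution of the next public state depends only on $v$ and $a$.

In a *two-sided* game, each player sees the sequence of public states and its own actions. In a *one-sided* game, the attacker sees the whole history. Strategies depend only on what the player sees and may randomize. By Kuhn's theorem, we may regard a strategy either as a behavior strategy or as a randomly drawn pure strategy. Games are given by explicit tables, so our lower bounds also apply to symbolic descriptions.

**Example 1.** Let $H=\{\mathsf{patched},\mathsf{root}\}$. A silent patch sets $\mathsf{patched}$. A blind exploit sets $\mathsf{root}$ unless $\mathsf{patched}$ is set. A final strike leads to $\mathsf{goal}$ if $\mathsf{root}$ is set, and to $\mathsf{fail}$ otherwise. This game is irreversible, deterministic and stealthy.

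### 2.2 Values and Complexity

Let $\alpha$ and $\beta$ range over the attacker's and the defender's strategies. Put
$$\mathrm{val}=\sup_\alpha\inf_\beta\Pr{}^{\alpha,\beta}(\mathsf F\,\mathsf{goal}),\qquad \mathrm{val}^N=\sup_\alpha\inf_\beta\Pr{}^{\alpha,\beta}(\mathsf F^{\le N}\,\mathsf{goal}).$$
The following fact is standard (compare [13]). Appendix A recalls its proof.

**Lemma 1.** $\mathrm{val}=\lim_N\mathrm{val}^N=\inf_\beta\sup_\alpha\Pr^{\alpha,\beta}(\mathsf F\,\mathsf{goal})$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. A function is *elementary* if it is bounded by a tower of exponentials of fixed height. Given a deterministic Turing machine $M$ and $k\ge1$ in unary, call $(M,k)$ *positive* if $M$ accepts the empty input within $\mathrm{tow}(k)$ steps, and *negative* otherwise. Deciding this is TOWER-hard under elementary reductions, and cannot be done in elementary time [9].

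### 2.3 Codes and Proofs of Proximity

Fix a polynomial-time code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{Cn}$ of relative distance at least $\zeta_0$, where $C$ and $\zeta_0>0$ are constants [12]. Let $\mathrm{Dec}$ return the message of a nearest codeword, breaking ties lexicographically. We identify bit strings with integers, and set $\mathrm{Enc}(w)[u]=0$ for $u\ge Cn$.

**Fact 1 ([10, 11]).** Let $L$ be a set of pairs of binary strings that belongs to NP, and let $\zeta>0$. There are positive integers $Q,c_0$ and a randomized verifier with the following properties. Given $x$ and the number $|y|$, it runs in time $(|x|+\log|y|+2)^{c_0}$ and makes $Q$ non-adaptive queries to bits of $y$ and of a proof $\pi$.

1. If $(x,y)\in L$, then some $\pi$ makes it accept with probability 1.
2. If $y$ differs in at least $\zeta|y|$ positions from every $y'$ of the same length with $(x,y')\in L$, then it rejects every $\pi$ with probability at least $1/2$.

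## 3 Formalized Claims

**Claims.** A *program* $x$ is the code of a nondeterministic multitape Turing machine, followed by an auxiliary input for it. Let $R_n(x)$ be the set of pairs of $n$-bit strings that $x$ accepts within $n^2$ steps. A claim is a statement of the form $(w_1,w_2)\in R_n(x)$.

**Tables.** Let $\Gamma=\{0,1\}\times\Gamma'$ be a finite alphabet. We call the first component of a symbol *public* and the second *private*. A *table* is a map $T:\{0,1\}^m\to\Gamma$. When $2^m\ge Cn$, its *content* is the $n$-bit string obtained by applying $\mathrm{Dec}$ to the public bits of $T(0),\dots,T(Cn-1)$. A triple $(u_1,u_2,\theta)$ with $\theta\in\Gamma^2$ *fires* on tables $T_1,T_2$ if $(T_1(u_1),T_2(u_2))=\theta$.

**Tests.** The next lemma tests a claim by reading one entry of each of two tables. That a test is legitimate is again a claim, about exponentially shorter strings.

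**Lemma 2.** There are an alphabet $\Gamma$, integers $c,\ell^*$, a rational $\gamma_0\in(0,1/2]$ and a polynomial-time map $(x,\theta)\mapsto x\cdot\theta$ on programs, with $|x\cdot\theta|\le|x|+\ell^*$, such that the following holds.

Let $\ell\ge\ell^*$, $m=\ell^c$, $n=2^{c\ell}$ and $|x|\le\ell$. Call $(u_1,u_2,\theta)$ a *test for $x$* if $(u_1,u_2)\in R_m(x\cdot\theta)$.

- **(a)** If $(w_1,w_2)\in R_n(x)$, there is a map $p:\{0,1\}^m\to\Gamma'$ such that no test for $x$ fires on the tables $T_d(u)=(\mathrm{Enc}(w_d)[u],p(u))$, $d=1,2$.
- **(b)** There is a distribution $\mu_{x,\ell}$ on the tests for $x$ such that a random test fires with probability at least $\gamma_0$ on any two tables whose contents form a pair outside $R_n(x)$.

The proof is in Appendix B.

## 4 Two-Sided Security Games

We construct a game from an instance $(M,k)$. It consists of repetitions of a *session*, which we describe first.

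**Parameters.** Put $\ell_{i+1}=2^{\ell_i}$ and $n_i=\ell_i^c$, so that $n_{i+1}=2^{c\ell_i}$. We use five initial programs.

The program $x_{\mathrm{top}}$ ignores its two strings, simulates $M$, and accepts exactly when $(M,k)$ is positive. For $b=(b_1,b_2)\in\{0,1\}^2$, the program $x_b$ accepts a pair $(u_1,u_2)$ of $n$-bit strings, in linear time, exactly when
$$(b_2=0\wedge u_2=0)\ \vee\ (b_1=1\wedge u_1=2^n-1)\ \vee\ (b=(1,0)\wedge u_2=u_1+1).\tag{1}$$

Choose $\ell_0=O(|M|+k)$ so large that:

- $\ell_0$ exceeds the length of each initial program by at least $k\ell^*$;
- each $x_b$ halts within $n^2$ steps for all $n\ge n_0$;
- $x_{\mathrm{top}}$ halts within $n_k^2$ steps.

The last condition can be met because $\ell_k\ge\mathrm{tow}(k)^{\ell_0}$, while $x_{\mathrm{top}}$ runs in time polynomial in $|M|+\mathrm{tow}(k)$.

**Messages.** A call $\mathsf{Send}(X,i)$ transmits a *message of level $i$* from player $X$ to its opponent $Y$.

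> **Procedure** $\mathsf{Send}(X,i)$
>
> If $i=0$, then $X$ publicly announces an $n_0$-bit string, and the call returns.
>
> If $i\ge1$, then $Y$ repeatedly and publicly chooses either to end the call or to run these steps.
>
> 1. For each $d\in\{1,2\}$, $Y$ privately chooses either nothing or a *$d$-mark*, which is a label of level $i-1$ as defined below.
> 2. $\mathsf{Send}(Y,i-1)$ is run. This is a *question of* the current call, and it carries the marks just chosen.
> 3. $X$ *answers* with a symbol of $\Gamma$. Only its public component is observed.
> 4. If $X=A$, then $\mathsf{Send}(D,i)$ is run as a *clock* of level $i$. In the answers of a clock, the private component has a fixed default value.

In a session, the attacker first chooses privately a *root* $r\in\{0,\dots,k\}$. Then $\mathsf{Send}(A,k)$ is run, and the session ends when it returns. Before each move of this call, the attacker may also end the session publicly.

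Along the call stack, the pairs $(X,i)$ strictly decrease in the order $(A,k)>(D,k)>(A,k-1)>(D,k-1)>\cdots$. Finitely many public states therefore suffice.

**Labels.** For $0\le i\le r\le k$, a *label of level $i$ with root $r$* is a sequence $\lambda=(r,\theta_r,\dots,\theta_i)$ with each $\theta_j\in\Gamma^2$. When $r=k$, the entry $\theta_k$ is a fixed dummy. A label has a program:
$$x(k,\theta_k)=x_{\mathrm{top}},\qquad x(r,\theta_r)=x_b\ \ (r<k),\qquad x(\lambda,\theta)=x(\lambda)\cdot\theta,$$
where $b$ is the pair of public bits of $\theta_r$. All these programs have length at most $\ell_0$. Write $R(\lambda)=R_{n_i}(x(\lambda))$.

Given the root $r$, a level $i\in\{-1,0,\dots,r\}$ *belongs to* the attacker if $r-i$ is even, and to the defender otherwise.

**Hidden Variables.** For $d=1,2$, the game records a nested sequence of calls $K^d_r,K^d_{r-1},\dots,K^d_0$, as far as they exist.

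- If $r=k$, then $K^1_k$ and $K^2_k$ are both the outermost call. Its label is $(k,\theta_k)$, and it is *confirmed* when it returns.
- If $r<k$, then $K^d_r$ is the first question, among all questions of clocks of level $r+1$, that carries a $d$-mark.
- For $i<r$, the call $K^d_i$ is the first question of $K^d_{i+1}$ that carries a $d$-mark.

In the last two cases, the label of $K^d_i$ is its $d$-mark. The call is *confirmed* if the answer given to it is the $d$-th component of the last entry of this label. A mark thus predicts the answer. The sender of $K^d_i$ is always the player to whom level $i$ belongs.

**Definition 2 (Score).** Define the following events.

- $Z_r$: the session ends, and $K^1_r,K^2_r$ are confirmed and have the same label $\lambda_r$, with root $r$. If $r<k$, we also require that they lie in two different clocks of the same call $\mathsf{Send}(A,r+1)$, with $K^1_r$ in the earlier one.
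- $Z_i$, for $0\le i<r$: $Z_{i+1}$ holds, and $K^1_i,K^2_i$ are confirmed and have the same label $\lambda_i$, which extends $\lambda_{i+1}$.
- $Z_{-1}$: $Z_0$ holds, and the pair of strings announced in $K^1_0,K^2_0$ is outside $R(\lambda_0)$.

Put $\gamma=\gamma_0/((k+1)|\Gamma|^2)$ and $\Lambda=\lceil1/\gamma\rceil$. The attacker's *score* is
$$S=\sum_{i=-1}^{r}(-\Lambda)^{r-i}\,\mathbf 1[Z_i].$$
Thus $|S|\le B:=2\Lambda^{k+1}$, and $S=0$ if the session never ends.

**Example 2.** With $r=k$, the attacker claims that $(M,k)$ is positive, and earns 1. The defender earns $\Lambda$ by predicting two of the attacker's answers. In doing so it claims that its two questions and predictions form a test. The attacker earns $\Lambda^2$ by challenging that claim in the same way. This continues down to level 0, where the game checks the claim directly. With $r<k$, the attacker claims instead that two of the defender's clocks do not show an increasing counter.

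**Security Game.** Fix $\delta\in(0,1/2)$. Let $\eta=1/(16(k+1))$ and $J=8B^2\eta^{-2}\lceil\ln(1/\delta)\rceil$. The game $\mathcal G(M,k)$ runs $J$ sessions, each with fresh hidden variables. A last move leads to $\mathsf{goal}$ if the sum of the scores is at least $J\eta/2$, and to $\mathsf{fail}$ otherwise. No score is revealed earlier.

**Honest Behavior.** The *public part* of honest behavior is deterministic.

- As receiver of a message of level $i\ge1$, the player sends one question with content $u$ for each $u\in\{0,1\}^{n_{i-1}}$, in increasing order, and then ends the call. The answers form a table, and the player takes its content as the content of the message. At level 0, the content is the announced string.
- To send content $w$ at level $i\ge1$, it answers a question of content $u$ with the public bit $\mathrm{Enc}(w)[u]$. At level 0, it announces $w$.
- The attacker sends the content $0^{n_k}$ in the outermost call.
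- In the clock that follows the $(s+1)$-th question of a call, the defender answers a question of content $u$ with the public bit $\mathbf 1[u<s]$.

The *private part* follows a random *plan*. A plan has a root $\hat r$ and labels $\hat\lambda_{\hat r},\dots,\hat\lambda_0$. For each level $i$ that belongs to the player under the root $\hat r$, it also has a pair $(\hat u^1_i,\hat u^2_i)\in R(\hat\lambda_i)$.

The defender draws $\hat r$ uniformly, and then $\hat\lambda_{\hat r}$ uniformly. The attacker takes $\hat r=r$. Appendix C describes how it chooses its entry and marks at level $r$, and when it stops; these choices are functions of the public history. The remaining entries are drawn for $i=\hat r-1,\dots,0$ as follows.

- If level $i$ belongs to the opponent, draw $\theta\in\Gamma^2$ uniformly.
- Otherwise, draw $(\hat u^1_i,\hat u^2_i,\theta)$ from $\mu_{x(\hat\lambda_{i+1}),\ell_i}$.

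In both cases, set $\hat\lambda_i=(\hat\lambda_{i+1},\theta)$.

At each of its levels $i<\hat r$, the player puts the $d$-mark $\hat\lambda_i$ on every question of level $i$ that it sends with content $\hat u^d_i$. At each of its levels $i\ge1$, it takes the map $p$ that Lemma 2(a) gives for $x(\hat\lambda_i)$ and $(\hat u^1_i,\hat u^2_i)$. It uses $p$ for the private components in all its messages of level $i$ other than clocks. Elsewhere it uses no marks and default private components.

## 5 One-Sided Security Games

Our second construction is an attack path with $k$ hidden steps.

**Definition 3 (Sensor Game).** Let $k\ge1$, let $\delta\in(0,1)$ be rational, and put $\rho=\delta/(2k)$. The one-sided game $\mathcal S_{k,\delta}$ has sensors $1,\dots,k$, and one hidden variable per sensor saying that it is disabled. The *stage* is the number of working sensors, initially $k$. A round has two moves.

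1. The attacker secretly chooses $j\in\{0,\dots,k\}$ and permanently disables all sensors above $j$. Each working sensor then raises a public alert, independently with probability $1/2$.
2. The defender chooses one service $e\in\{0,\dots,k\}$ to leave exposed. If $e$ equals the stage, the game moves to $\mathsf{goal}$ with probability $\rho$. In all other cases the next round begins.

## 6 Soundness

The first theorem says that the reduction of Section 4 is sound.

**Theorem 1.** Fix $\delta\in(0,1/2)$. The two-sided game $\mathcal G(M,k)$ is irreversible, deterministic and stealthy, and can be constructed in elementary time. Its value is at least $1-\delta$ if $(M,k)$ is positive, and at most $\delta$ otherwise. Hence distinguishing $\mathrm{val}\ge1-\delta$ from $\mathrm{val}\le\delta$ in such games is TOWER-hard under elementary reductions.

The proof is in Appendix C. Finite turn-based stochastic games with perfect information can be solved in exponential time [14], which gives the following.

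**Corollary 1.** Let $\varepsilon<1/2$. No elementary-time algorithm transforms every two-sided irreversible, deterministic, stealthy game into a finite perfect-information stochastic game whose reachability value is within $\varepsilon$ of the original value.

For step-bounded properties, a tower appears already against a fully informed attacker.

**Theorem 2.** The one-sided irreversible game $\mathcal S_{k,\delta}$ has $\mathrm{val}=1$ and $\mathrm{val}^{\mathrm{tow}(k)}\le\delta$.

**Corollary 2.** Consider a perfect-information stochastic game with $n$ states and least positive transition probability $p$. If its values $\mathrm{val}$ and $\mathrm{val}^{\mathrm{tow}(k)}$ are both within $1/6$ of those of $\mathcal S_{k,1/6}$, then $3np^{-n}>\mathrm{tow}(k)$. Its size is therefore not elementary in $k$.

Both are proved in Appendix D.

Finally, give each triple $(v,h,a)$ an unobserved cost in $\{0,1\}$, charged to the attacker. The *total cost* is the sum over the whole play. This differs from the reward operator of [1], which gives infinite cost to every play that misses its target.

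**Theorem 3.** No algorithm distinguishes the two-sided irreversible games in which the defender can force an expected total cost of at least $2/3$ from those in which the attacker can keep it at most $1/3$.

The proof is in Appendix E.

## 7 Discussion

Our model keeps the irreversibility of hidden capabilities from [1], but allows arbitrary guards and simultaneous updates. We do not claim that the hard instances are produced by an attack-graph generator. Our results neither use nor contradict the soundness theorems of [1], which concern one-sided games and step-unbounded properties. They show that an extension of that approach needs an assumption beyond irreversibility.

Theorem 1 is a lower bound only. We do not know whether the reachability values of two-sided irreversible games, in the turn-based model of Definition 1, are computable. The proof of Theorem 3 does not settle this, because it uses an infinite penalty to make a single spot check sufficient. For probabilities all penalties are bounded, so cheating must be caught with a probability independent of the length of the play. The number of hidden variables in Theorem 1 grows with the instance, and the case of a fixed number is also left open.

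## 8 Related Work

**Games in Security.** Attack graphs and attack-defense trees have been turned into games for network hardening [26] and for probabilistic model checking [27]. Khakpour and Parker [1] add partial observation and propose the transformation that motivates this paper. Horák et al. [28] give algorithms for discounted one-sided games, where the discount bounds the relevant horizon. Theorem 2 shows how long that horizon can be without discounting.

**Analysis under Partial Observation.** The approximation results in [6, 7, 8] restrict how hidden information evolves, for a single decision maker. Almost-sure and positive reachability in two-sided games with randomized strategies are decidable in doubly exponential time [15]. Theorem 1 shows that approximation is much harder, even on a small subclass. Non-elementary phenomena were known for teams with a growing number of hierarchically informed players [16], and for the memory of pure strategies in partially observable games [17]. Our games have two players, randomized strategies and write-once hidden state.

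**Proof Systems.** The closest results concern finite-state referees for competing provers. Feige and Shamir [18] show that such a referee can handle every recursive language when it may rewrite its private memory. Demirci, Say and Yakaryılmaz [19] study silent referees, and point out that their protocols fail if a prover randomizes the place of its error. Our construction overcomes this obstacle for a referee that cannot rewrite its private memory.

The tools we combine are known. Refereed games were studied by Feige and Kilian [20]. Proof composition is due to Arora and Safra [21], and we use it through proofs of proximity [10, 11, 22]. Lemma 2 is the usual clause-variable form of such a proof. Nested addressing goes back to Stockmeyer [23], and iterated compression with a shrinking gap appears in [24]. The geometrically growing stakes resemble the weights in Gowers' lower bound for the regularity lemma [25].

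## 9 Conclusions

Irreversible hidden state does not make partially observable security games tractable. When both players can hide their actions, approximating the reachability value is TOWER-hard, even for deterministic stealthy games, and approximating expected total cost is undecidable. When only the attacker can, successful attacks may still take non-elementary time. The main remaining question is whether Theorem 1 has a matching upper bound.

## Appendix

### A. Proof of Lemma 1

The defender's behavior strategies form a countable product of simplices, which is compact. The function $f_N(\beta)=\max_\alpha\Pr^{\alpha,\beta}(\mathsf F^{\le N}\mathsf{goal})$ is continuous in $\beta$ and non-decreasing in $N$. By the minimax theorem, its minimum is $\mathrm{val}^N$.

Let $v=\lim_N\mathrm{val}^N$. The sets $\{\beta:f_N(\beta)\le v\}$ are non-empty, compact and nested, so they have a common point. This gives $\inf_\beta\sup_\alpha\Pr^{\alpha,\beta}(\mathsf F\,\mathsf{goal})\le v$. The inequalities $v\le\mathrm{val}\le\inf_\beta\sup_\alpha\Pr^{\alpha,\beta}(\mathsf F\,\mathsf{goal})$ are immediate. ∎

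### B. Proof of Lemma 2

The language
$$L=\{(x,\mathrm{Enc}(w_1)\mathrm{Enc}(w_2)):(w_1,w_2)\in R_n(x)\text{ for some }n\}$$
is in NP. Apply Fact 1 with $\zeta=\zeta_0/4$, and put $c=c_0+1$.

For $|x|\le\ell$ and $|y|=2Cn$, the verifier runs in time $O(\ell^{c_0})$. For large $\ell^*$, this is at most $m$, and also $Cn\le2^m$. We may therefore write its random string $z$, and each address it queries, with $m$ bits.

Let $\Gamma'=\{0,1\}\times\{0,1\}^Q$. A table entry consists of a public bit, a *proof bit* and a *view*. Write $y=y_1y_2$ with $|y_1|=|y_2|$. For each $z$ we define $Q+1$ checks, each reading one entry of $T_1$ and one of $T_2$.

- Check 0 reads $T_1(z)$ and $T_2(z)$. It requires that their views agree, and that the verifier accepts on $z$ when given this view as its answers.
- Let $1\le s\le Q$, and suppose the $s$-th query on $z$ is position $a$ of $y_1$. Check $s$ reads $T_1(a)$ and $T_2(z)$. It requires the public bit of the first to equal bit $s$ of the view in the second.
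- Suppose instead that the query is position $a$ of $y_2$, or of $\pi$. Check $s$ reads $T_1(z)$ and $T_2(a)$. It requires bit $s$ of the view in the first to equal the public bit, or respectively the proof bit, of the second.

Let $U$ be the following fixed machine, with auxiliary input $(\theta,x)$ and input $(u_1,u_2)$. It computes $m=|u_1|$, $\ell$ and $2Cn$ in binary, guesses $z$ and $s$, and runs the verifier. It accepts if check $s$ for $z$ reads the positions $(u_1,u_2)$ and is violated by the values $\theta$. This takes $O(m\log m)\le m^2$ steps for large $\ell^*$.

Let $x\cdot\theta$ be $U$ with auxiliary input $(\theta,x)$. Its length is $|x|+O(1)\le|x|+\ell^*$. The tests for $x$ are then exactly the descriptions of violated checks.

For (a), take a proof $\pi$ that is always accepted. Let $p(u)$ consist of $\pi[u]$ and the true answers to the verifier's queries on the random string $u$. No check is violated.

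For (b), draw $z$ and $s$ uniformly, and then draw $\theta$ uniformly among the pairs that violate this check. Such pairs always exist. This defines $\mu_{x,\ell}$.

Given two tables, let $y_d$ be the first $Cn$ public bits of $T_d$, and let $\pi$ be the proof bits of $T_2$. Suppose their contents form a pair outside $R_n(x)$. Each $(w_1,w_2)\in R_n(x)$ then has some $w_d\ne\mathrm{Dec}(y_d)$, so $y_d$ differs from $\mathrm{Enc}(w_d)$ in at least $\zeta_0Cn/2=\zeta|y|$ positions. The verifier therefore rejects for at least half of the strings $z$.

If all checks for $z$ hold, the verifier accepts on $z$. Hence a random test fires with probability at least $\gamma_0=1/(2(Q+1)|\Gamma|^2)$. ∎

### C. Proof of Theorem 1

Theorem 1 follows from Lemmas 5 and 6 by repetition. In Lemmas 3 and 4, we consider one session in which one player is honest and its opponent is arbitrary. The content of a message always means the content that the honest player sends or receives.

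**Lemma 3.** Let $i<r$ be a level that belongs to the opponent. If $i=-1$, then $Z_i$ does not occur. If $i\ge0$ and $Z_i$ occurs, then the contents of $K^1_i,K^2_i$ form a pair outside $R(\lambda_i)$.

*Proof.* Suppose $Z_i$ occurs, so that $Z_{i+1}$ occurs. The calls $K^d_{i+1}$ are messages of the honest player, and are either questions that it marked or the outermost call. Hence $\hat r=r$ and $\hat\lambda_{i+1}=\lambda_{i+1}$, and their contents are $(\hat u^1_{i+1},\hat u^2_{i+1})\in R(\lambda_{i+1})$. For $i=-1$, this contradicts the definition of $Z_{-1}$.

Let $i\ge0$, and let $u_d$ be the content of $K^d_i$. The honest player answers this question with $T_d(u_d)$, where $T_1,T_2$ are the tables of Lemma 2(a). Write $\lambda_i=(\lambda_{i+1},\theta)$. Both questions are confirmed, so $(u_1,u_2,\theta)$ fires on $T_1,T_2$. By Lemma 2(a), it is not a test for $x(\lambda_{i+1})$. This says that $(u_1,u_2)\notin R(\lambda_i)$. ∎

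**Lemma 4.** Fix a pure strategy of the opponent, and let $i\ge0$ be one of its levels. Suppose that, whenever $Z_i$ occurs, the contents of $K^1_i,K^2_i$ form a pair outside $R(\lambda_i)$. Then $\Pr(Z_{i-1})\ge\gamma\Pr(Z_i)$.

*Proof.* For $i=0$, the hypothesis says that $Z_0$ implies $Z_{-1}$. Let $i\ge1$.

The honest player's public behavior does not depend on its random choices, and hidden variables do not affect public states. So the root, the public play and all the opponent's actions are fixed. The event $Z_i$, the label $\lambda_i$ and the tables of $K^1_i,K^2_i$ depend on the honest player's private actions only through its marks and private answers at levels above $i$.

Suppose $i=r$. Then the honest player is the defender, and these objects do not depend on its plan at all, since clock answers have default private components. It draws $\hat r=r$ and $\hat\lambda_r=\lambda_r$ with probability at least $1/((k+1)|\Gamma|^2)$.

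Suppose $i<r$. As in Lemma 3, $Z_i$ requires $\hat r=r$ and $\hat\lambda_{i+1}=\lambda_{i+1}$. Condition on $\hat r=r$ and on any values of the plan above level $i$ for which $Z_i$ occurs. Then $\hat\lambda_i=\lambda_i$ with probability $|\Gamma|^{-2}$.

In either case, given $\hat\lambda_i=\lambda_i$, the entry at level $i-1$ is a fresh sample from $\mu_{x(\lambda_i),\ell_{i-1}}$. By Lemma 2(b), it fires on the two tables with probability at least $\gamma_0$.

The honest player asks each question exactly once in $K^d_i$. So $K^d_{i-1}$ is the question with content $\hat u^d_{i-1}$, and its label is $\hat\lambda_{i-1}$. If the test fires, both questions are confirmed, and $Z_{i-1}$ occurs. ∎

**Lemma 5.** If $(M,k)$ is negative, the honest defender ensures $\mathbb E[S]\le0$ against every attacker strategy.

*Proof.* Fix a pure attacker strategy. This fixes $r$. We first check the hypothesis of Lemma 4 at level $r$.

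If $r=k$, then $R(\lambda_k)$ is empty. Let $r<k$, suppose $Z_r$ occurs, and let $u_1,u_2$ be the contents of $K^1_r,K^2_r$. The confirmed public bits are $b_1=\mathbf 1[u_1<s]$ and $b_2=\mathbf 1[u_2<s']$ for some $0\le s<s'\le2^{n_r}-1$. Each case of (1) fails:

- $u_2=0$ gives $b_2=1$;
- $u_1=2^{n_r}-1$ gives $b_1=0$;
- $b=(1,0)$ gives $u_1<s<s'\le u_2$, so $u_2\ge u_1+2$.

At the attacker's lower levels, the hypothesis holds by Lemma 3. Pair each attacker level $i\ge0$ with level $i-1$. By Lemma 4, the pair contributes
$$\Lambda^{r-i}\bigl(\Pr(Z_i)-\Lambda\Pr(Z_{i-1})\bigr)\le0$$
to $\mathbb E[S]$. The only level that can remain is $-1$, when it belongs to the attacker. It contributes nothing, by Lemma 3. ∎

**Lemma 6.** If $(M,k)$ is positive, the attacker has a strategy that always ends the session and ensures $\mathbb E[S]\ge\eta$ against every defender strategy.

*Proof.* We first construct a reply to a fixed defender strategy $\beta$.

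For an honest attacker, pair each defender level $i\ge0$ with level $i-1$. Lemmas 3 and 4, averaged over the defender's pure strategies, give
$$\mathbb E[S]\ge\Pr(Z_r).\tag{2}$$
It remains to choose the root, a true claim at the root, and the marks there, so that $Z_r$ is likely.

Let the attacker follow its public behavior without ever stopping. The law of the public play does not depend on its private actions. Let $E_0$ be the event that the outermost call returns. For $1\le j\le k$, let $E_j$ be the event that some call $\mathsf{Send}(A,j)$ has infinitely many questions.

In an infinite session, the deepest call that never returns has infinitely many questions. Its receiver is the defender, because the honest attacker asks finitely many questions in each call. So the events $E_0,\dots,E_k$ cover all plays, and one of them has probability at least $1/(k+1)$.

*Case i: this event is $E_0$.* The attacker takes $r=k$ and $\hat u^1_k=\hat u^2_k=0^{n_k}$. This pair lies in $R(k,\theta_k)$, because the instance is positive. The outermost call is confirmed on $E_0$.

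*Case ii: this event is $E_j$ with $j\ge1$.* The attacker takes $r=j-1$. Write $\Pr'=\Pr(\cdot\mid E_j)$. On $E_j$ there are infinitely many clocks of level $j$. All of them return, since a clock of level $j$ cannot contain a call $\mathsf{Send}(A,j)$. All but finitely many belong to the same call.

Let $\mathcal H_t$ be the public history at the start of the $t$-th such clock. Let $T_t(u)$ be the public bit answered in that clock to the question $u$. Define a *forecast* $F_t:\{0,1\}^{n_r}\to\{0,1\}$, as a function of $\mathcal H_t$, such that
$$\Pr{}'\bigl(T_t(u)=F_t(u)\mid\mathcal H_t\bigr)\ge1/2\quad\text{for every }u.\tag{3}$$
On histories of $\Pr'$-probability zero, choose $F_t$ arbitrarily.

There are finitely many possible forecasts. On $E_j$, every sufficiently late forecast therefore recurs in the same call. So we can fix an integer $t_1$ such that, with $\Pr'$-probability at least $3/4$, some later clock of the same call has the forecast $F_{t_1}$. Let $t_2$ be the index of the first such clock. The event $\{t_2=t\}$ is determined by $\mathcal H_t$.

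Every forecast $F$ has a pair $(u_1,u_2)$ that satisfies (1) with $b=(F(u_1),F(u_2))$:

- if $F(0)=0$, take $u_1=u_2=0$;
- if $F(2^{n_r}-1)=1$, take $u_1=u_2=2^{n_r}-1$;
- otherwise, take $u_2=u_1+1$ with $F(u_1)=1$ and $F(u_2)=0$.

At the start of clock $t_1$, the attacker takes such a pair for $F_{t_1}$ as $(\hat u^1_r,\hat u^2_r)$. It sets $\hat\lambda_r=(r,\theta_r)$, where $\theta_r$ has the public bits $b$ and default private components. The pair lies in $R(\hat\lambda_r)$, as a plan requires. The attacker now draws the rest of its plan. Until this point it has used no marks and default private components. At level $r$, it puts the 1-mark $\hat\lambda_r$ on question $u_1$ of clock $t_1$, and the 2-mark $\hat\lambda_r$ on question $u_2$ of clock $t_2$.

By (3), the first question is confirmed with $\Pr'$-probability at least $1/2$. So with $\Pr'$-probability at least $1/4$, it is confirmed and $t_2$ exists. The event that it is confirmed and $t_2=t$ is determined by $\mathcal H_t$. Applying (3) at each $t$ shows that both questions are confirmed with $\Pr'$-probability at least $1/8$.

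In both cases, the root calls are eventually confirmed, in the positions that $Z_r$ requires, with probability at least $1/(8(k+1))$. Let the attacker end the session at a sufficiently late fixed time, if it is still running. Then $\Pr(Z_r)\ge1/(10(k+1))$, and (2) gives the same bound for $\mathbb E[S]$.

Finally, we remove the dependence on $\beta$. Consider the game that runs one session and then moves to $\mathsf{goal}$ with probability $(S+B)/(2B)$, and to $\mathsf{fail}$ otherwise. The replies above and Lemma 1 show that its value exceeds $(\eta+B)/(2B)$. By Lemma 1 again, a single attacker strategy guarantees this probability within some number $N$ of steps. Modify it to end the session as soon as possible after step $N$. Since $S+B\ge0$, this cannot lower the probability of reaching $\mathsf{goal}$. The modified strategy ensures $\mathbb E[S]\ge\eta$. ∎

*Proof of Theorem 1.* We first check that the session can be implemented as claimed. The public state holds the session number, the call stack with its control points, and the last public symbol. Its update does not read the hidden variables.

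The hidden variables of a session form registers that are each written at most once. They hold:

- the root;
- for each $K^d_i$, its label, a flag for its start, a flag for its return, and the answer given to it;
- the two strings announced at level 0;
- for $r<k$, a flag for the return of the clock containing $K^1_r$, and a flag for the return of the enclosing call $\mathsf{Send}(A,r+1)$;
- a flag saying that $K^2_r$ started when the first of these two flags was set and the second was not.

Each pair $(X,i)$ occurs at most once on the stack. The start and return flags therefore tell whether the current call is a recorded one. So every update is a function of the public state, the hidden variables and the current action.

The score is a function of the registers. Computing it needs one membership test in $R(\lambda_0)$, which takes time exponential in $|M|+k$. The game is thus irreversible, deterministic and stealthy. A session has polynomially many hidden variables, and $J$ is exponential. The explicit table can be written in doubly exponential time.

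Let $S_1,\dots,S_J$ be the scores, with score 0 for a session that never starts. Suppose $(M,k)$ is negative. The defender plays honestly, with a fresh plan in each session. Fix a pure attacker strategy. Given the whole history before a session, the attacker's behavior in that session is a pure session strategy. By Lemma 5, each score has conditional expectation at most 0. The scores lie in $[-B,B]$, so the Azuma–Hoeffding inequality gives
$$\Pr\Bigl(\sum_tS_t\ge J\eta/2\Bigr)\le\exp\bigl(-J\eta^2/(8B^2)\bigr)\le\delta.$$
Hence $\mathrm{val}\le\delta$.

Suppose $(M,k)$ is positive. The attacker uses the strategy of Lemma 6 independently in each session. All sessions end, and each score has conditional expectation at least $\eta$. The same inequality gives $\Pr(\sum_tS_t<J\eta/2)\le\delta$. Hence $\mathrm{val}\ge1-\delta$. ∎

### D. Proofs of Theorem 2 and Corollary 2

**The defender can delay the attack.** Put $t_i=\mathrm{tow}(i)$. Call sensor $i$ *overdue* if at least $t_{i-1}$ rounds have been played and it raised no alert in the last $t_{i-1}$ of them, counting the current one. The defender exposes the largest $e$ such that sensors $1,\dots,e$ are all overdue.

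A *hit at stage $i$* is a round in which both the stage and the exposed service are $i$. We bound the expected number of hits in the first $t_k$ rounds. Let $\tau$ be the first round at stage $i$, if there is one. It is determined before the alerts of that round are drawn.

If $i<k$, sensor $i+1$ is silent from round $\tau$ on, so it is overdue from round $\tau+t_i-1$ on. A hit at stage $i$ needs that sensor not to be overdue. In particular, there is no hit at stage 0, since $t_0=1$. For every $i\ge1$, including $i=k$, the hits that we count lie in rounds $\tau+s-1$ with $1\le s\le t_i$.

Such a hit needs the working sensor $i$ to be silent in the last $\min(s,t_{i-1})$ rounds, none of which precedes $\tau$. The expected number of hits at stage $i$ is therefore at most
$$\sum_{s=1}^{t_i}2^{-\min(s,t_{i-1})}\le1+t_i2^{-t_{i-1}}=2.$$
The goal is thus reached within $t_k$ rounds with probability at most $2k\rho=\delta$.

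**The attacker wins eventually.** We prove the following statement by induction on $i$.

> For every $\varepsilon>0$ there is $N$ such that, starting at a stage at least $i$, the attacker has a reply to each defender strategy under which, with probability at least $1-\varepsilon$, within $N$ rounds the goal is reached or a service above $i$ is exposed.

For $i=0$, the attacker moves to stage 0, and it suffices that $(1-\rho)^N\le\varepsilon$.

For $i\ge1$, take $N'$ from the statement for $i-1$ and $\varepsilon/4$, and divide the play into blocks of $N'$ rounds. At the start of a block, let $\beta$ be the defender's continuation strategy, and let $\alpha$ be the reply given by the induction hypothesis. Let $q$ be the probability under $(\alpha,\beta)$ that a service at least $i$ is exposed in the block.

If $q\le\varepsilon/4$, the attacker commits to $\alpha$. It then reaches the goal with probability at least $1-\varepsilon/2$.

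Otherwise, it spends the block at stage $i$. There are $2^{iN'}$ patterns $z$ of alerts of sensors $1,\dots,i$ in the block. Let $g(z)$ be the probability that $\beta$, when shown $z$, exposes a service at least $i$. Viewing $\beta$ as a random pure strategy, a union bound gives $q\le\sum_zg(z)$.

At stage $i$ the pattern is uniform, and the goal cannot be reached before such an exposure. So such an exposure occurs with probability at least $2^{-iN'}\varepsilon/4$. The first one is either above $i$, or leads to the goal with probability $\rho$. The block thus succeeds with probability at least $\kappa=\rho2^{-iN'}\varepsilon/4$.

Use a number $b$ of blocks with $(1-\kappa)^b\le\varepsilon/2$. The attacker fails only by committing and failing, or by spending $b$ unsuccessful blocks at stage $i$. Each event has probability at most $\varepsilon/2$, which completes the induction.

For $i=k$ there is no service above $i$. Lemma 1 now gives $\mathrm{val}=1$. ∎

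*Proof of Corollary 2.* Put $N=\mathrm{tow}(k)$. The perfect-information game has $\mathrm{val}-\mathrm{val}^N\ge1/2$. Fix a memoryless attacker strategy that is optimal from every state [14].

From a state of positive value, the defender cannot surely avoid the goal for $n$ steps, since it could then avoid it forever. So from such a state the goal is reached within $n$ steps with probability at least $p^n$. We may assume that the defender avoids the goal forever once a state of value zero is reached. It follows that
$$1/2\le\mathrm{val}-\mathrm{val}^N\le(1-p^n)^{\lfloor N/n\rfloor}.$$
Hence $\lfloor N/n\rfloor\le p^{-n}\ln2$, and $N<3np^{-n}$. ∎

### E. Proof of Theorem 3

No algorithm distinguishes the rational probabilistic finite automata that accept some word with probability at least $2/3$ from those that accept every word with probability at most $1/3$ [4, 5]. Take such an automaton, with initial state $q_0$. Write its transitions as $q'=f(q,a,z)$, where $z$ is uniform in $\mathbb Z_s$ and $s$ is a common denominator of its probabilities.

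Round $t$ of the game has three parts.

1. The defender publicly names a letter $a_t$ or says "end". It may also privately start an audit. Only the first audit counts.
2. The attacker privately names a state $q_t$ and a number $c_t\in\mathbb Z_s$.
3. If the defender said "end", the game moves to an absorbing public state, at a cost of 1 if $q_t$ is accepting. Otherwise, a public number $r_t\in\mathbb Z_s$ is drawn uniformly.

An audit in round $t$ stores $a_t,q_t,c_t,r_t$ in hidden variables. A hidden flag is set if then $q_{t+1}\ne f(q_t,a_t,c_t+r_t)$. The flag is also set if $q_1\ne q_0$. Once it is set, every move costs 1, forever. All other moves are free. This game is irreversible.

Suppose every word is accepted with probability at most $1/3$. The attacker draws the $c_t$ independently and uniformly, and names the states correctly. The numbers $c_t+r_t$ are then independent, uniform, and independent of everything the defender sees. The expected cost is at most $1/3$.

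Suppose a word $w$ is accepted with probability at least $2/3$. The defender spells $w$, says "end", and audits a uniformly chosen round among the first $|w|$, if there is one. The attacker's view is independent of this choice. If the attacker names an incorrect state with positive probability, the expected cost is infinite. Otherwise, each $r_t$ is uniform given the past, so the named states form a random run of the automaton on $w$. The expected cost is then at least $2/3$. ∎
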